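# The Critical Control Weight for Free-Endpoint Optimal Control of Dispersive Bilinear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for free-endpoint optimal control of bilinear ensembles converge when the control weight is large, but a large weight spoils the terminal accuracy. We study how small the weight can be. Consider an inhomogeneous bilinear ensemble with bounded data whose drift, in homogeneous form, is uniformly diagonalizable and has bounded damping and growth over the horizon $T$. Let $D$ be the maximum of a truncated Riesz potential of its transition frequencies. If the weight exceeds a constant multiple of $D$, a family of iterations that includes a corrected form of the Wang–Li method converges geometrically to the unique global optimum. For Bloch ensembles this condition is sharp up to an absolute constant, for every horizon and every compactly supported distribution of Larmor frequencies. Below the potential, suitable initial and target states produce multiple optima or a local minimum that is not global. The worst-case critical weight is therefore of order $T$ for one spin, $\log(1+T)$ for a uniform band, and $T/q+\log(1+T)$ for $q$ equispaced samples of that band.

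## 1 Introduction

In magnetic resonance and quantum control, one pulse must steer many systems with different natural frequencies. A standard design criterion adds the mean terminal error to the pulse energy, weighted by a matrix $R$. Small weights allow accurate pulses, while large weights make the optimization reliable.

Wang and Li [16], building on Hofer and Tibken [8], solve this problem through a sequence of linear problems. Their convergence theorem requires $R$ to be sufficiently large, without quantifying its dependence on the horizon or the ensemble. Their global optimality statement assumes regularity of a limiting value function. A large weight also appears in their fixed-endpoint method [17] and in uniqueness and convergence results for monotonic schemes in quantum control [2,14]. These arguments use norm estimates that ignore the distribution of frequencies. By the single-spin case of Theorem 3 below, any uniqueness criterion of that kind needs a weight at least proportional to $T$. Related work treats approximation by finite ensembles [15] and non-global local optima of individual quantum systems [6].

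In this paper, we show that dispersion can lower the required weight from order $T$ to order $\log T$, and that for a uniform band of spins no further improvement in order is possible. More generally, for every compactly supported Larmor distribution $\mu$, the worst-case critical weight of the Bloch ensemble lies between $D_\mu(T)$ and an absolute multiple of it, where

$$
D_\mu(T)=\max_{a\in\mathbb R}\int\frac{T}{1+T|a-\omega|}\,d\mu(\omega). \tag{1}
$$

The worst case is taken over initial and target states in the unit ball. The upper bound extends to inhomogeneous bilinear ensembles that satisfy Assumption 1, and it requires no smoothness in the ensemble parameter. It also covers weights at which the cost is not convex on the a priori energy ball.

Several ideas have precedents. That a spread-out spectrum gives linear estimates uniform in time underlies Kato's smoothness theory [10], and logarithmic losses in iterated Fourier integrals appear in [12]. Our remainder estimate uses dyadic bisection together with the Carleson–Hunt theorem, as Lyons and Yang [11] do for the area of partial Fourier sums. Our lower bound exploits an off-resonance shift of Bloch–Siegert type [3]. Its logarithm is that of the Cooper instability [5], written in Anderson's spin variables [1].

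Section 2 introduces the iterations and proves convergence and global optimality. Section 3 proves the matching lower bound. Section 4 works out examples, and the longer proofs are in the Appendix.

## 2 Optimal Control of Dispersive Bilinear Ensembles

Let $\mu$ be a probability measure on a compact set $K\subset\mathbb R^d$, and consider

$$
\dot X=F(\beta)X+\sum_{i=1}^m u_i(t)\big[F_i(\beta)X+b_i(\beta)\big]+g(\beta),\qquad \beta\in K.
$$

We pass to homogeneous form by setting

$$
x=\begin{pmatrix}X\\1\end{pmatrix}\in\mathbb R^n,\qquad
A=\begin{pmatrix}F&g\\0&0\end{pmatrix},\qquad
B_i=\begin{pmatrix}F_i&b_i\\0&0\end{pmatrix}.
$$

If $g$ and all $b_i$ vanish, we simply take $x=X$. With $B[u]=\sum_i u_iB_i$, the problem is

$$
\begin{aligned}
\min_{u\in L^2([0,T];\mathbb R^m)}\quad &J(u)=\frac12\int_0^T u^\top Ru\,dt+\int_K|x(T,\beta)-x_d(\beta)|^2\,d\mu,\\
\text{s.t.}\quad&\dot x=(A+B[u])x,\qquad x(0,\beta)=x_0(\beta).
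\end{aligned}\tag{P}
$$

Here $R$ is symmetric with least eigenvalue $r>0$, and all data are Borel in $\beta$. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the $L^2$ norm.

**Assumption 1.** There are complex numbers $z_j(\beta)$, not necessarily distinct, and complementary complex projections $\Pi_j(\beta)$, $1\le j\le N\le n$, all Borel in $\beta$, such that $A=\sum_jz_j\Pi_j$. For some $M\ge1$ and all $\beta,i,j$,

$$
T|\operatorname{Re}z_j|,\quad|\Pi_j|,\quad|B_i|,\quad|x_0|,\quad|x_d|\ \le M.
$$

The transition frequencies $\lambda_{jl}=\operatorname{Im}(z_l-z_j)$ are unrestricted. We measure their concentration by

$$
D=\sup_{a\in\mathbb R}\int_K\sum_{i,j,l}\frac{T\,|\Pi_jB_i\Pi_l|}{1+T|a-\lambda_{jl}|}\,d\mu. \tag{2}
$$

Throughout, $C$ denotes constants that depend only on $M,n,m$, and $c$ denotes absolute constants. Neither depends on $T$ or $\mu$.

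The costate of a control $u$ solves

$$
\dot p=-(A+B[u])^\top p,\qquad p(T)=2(x(T)-x_d).
$$

The gradient of $J$ is $R(u-h(x,p))$, where

$$
h(x,p)=-R^{-1}\Big(\int_Kp^\top B_ix\,d\mu\Big)_{i=1}^m .
$$

We call $u$ an *extremal* if $u=h(x,p)$. Every local minimizer is an extremal.

### 2.1 A Family of Iterations

The extremal equations are cubic in $(x,p)$. Freezing two factors of each cubic term at the previous iterate $(x',p')$ gives a linear boundary value problem for the next iterate:

$$
\begin{aligned}
\dot x&=Ax+\theta_1B[h(x',p')]x+B\big[\theta_2h(x,p')+\theta_3h(x',p)\big]x',\\
-\dot p&=A^\top p+\phi_1B[h(x',p')]^\top p+B\big[\phi_2h(x,p')+\phi_3h(x',p)\big]^\top p',
\end{aligned}\tag{3}
$$

with $x(0)=x_0$ and $p(T)=2(x(T)-x_d)$. We allow any $\theta_j,\phi_j\in[-1,1]$ with $\sum_j\theta_j=\sum_j\phi_j=1$. Fixed points then correspond exactly to extremals. The initial iterate consists of the state and costate of $u=0$.

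The choice $\theta=\phi=(1,0,0)$ is the forward–backward sweep. The iteration of [16], applied to the homogeneous form, has $\theta=(1,1,-1)$. Its costate equation, as printed in the arXiv version, counts the bilinear term twice and corresponds to $\phi=(1,0,1)$. The corrected choice $\phi=(1,-1,1)$ keeps the matrices of [16] and adds one term linear in $x$.

### 2.2 Convergence under Dispersion

The substitution $t=Ts$, $\tilde u(s)=Tu(Ts)$ replaces $(T,A,R,D)$ by $(1,TA,R/T,D/T)$. It preserves the hypotheses and conclusions of Theorems 1–3, so **we take $T=1$ in their proofs and in Lemmas 1 and 2**.

Put $\kappa(\xi)=(1+|\xi|)^{-1}$. A *representation* of a scalar, vector or matrix function $f$ on $[0,1]\times K$ is a Borel family of finite complex measures $\sigma_\beta$ on $\mathbb R$ such that

$$
f(t,\beta)=\int e^{\mathrm i\xi t}\,d\sigma_\beta(\xi),\qquad 0\le t\le1.
$$

The potential of a measure is $P\sigma(a)=\int\kappa(a-\xi)\,d|\sigma|(\xi)$. Define

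$$
\|f\|_{\mathcal A}=\inf\,\sup_{a,\beta}\frac{P\sigma_\beta(a)}{\kappa(a)},\qquad
\|f\|_{\mathcal M}=\inf\,\sup_{a,\beta}P\sigma_\beta(a),
$$

where the infima run over representations. Let $\mathcal A$ be the space of functions with $\|f\|_{\mathcal A}<\infty$. Controls will be measured by $\|\cdot\|_{\mathcal M}$, and trajectories in the rotating frame by $\|\cdot\|_{\mathcal A}$. Write $\hat B_i=e^{-tA}B_ie^{tA}$ and $\hat B[u]=\sum_iu_i\hat B_i$.

**Lemma 1.**

(a) *If $P\tau\le b\kappa$, then $|\tau|(\mathbb R)\le b$, and both $P(\sigma*\tau)$ and $P(\tau*\sigma)$ are at most $bP\sigma$. Hence $\sup|f|\le\|f\|_{\mathcal A}$, the space $\mathcal A$ is complete, and multiplication by $f\in\mathcal A$ increases either norm by at most the factor $\|f\|_{\mathcal A}$.*

(b) *We have $\|\int_0^tf\,ds\|_{\mathcal A}\le c\|f\|_{\mathcal M}$. Moreover, $\int_0^tf\,ds\in\mathcal A$ for every bounded Borel $f$.*

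(c) *Under Assumption 1, each $\hat B_i$ has a representation $\gamma_\beta$ with*

$$
\sup_\beta|\gamma_\beta|(\mathbb R)\le C,\qquad \sup_a\int_KP\gamma_\beta(a)\,d\mu\le CD. \tag{4}
$$

*Proof.* See Appendix 6.1.

**Theorem 1.** *Suppose that Assumption 1 holds and $r\ge C_*D$, where $C_*=C_*(M,n,m)$ is sufficiently large. Then each step of (3) has a unique bounded solution. The iterates converge to the state and costate $(x^*,p^*)$ of an extremal $u^*$, and*

$$
\sup_{t,\beta}\big(|x^{(k)}-x^*|+|p^{(k)}-p^*|\big)\le C\,2^{-k}.
$$

*Proof.* Write $x=e^{tA}y$ and $p=e^{-tA^\top}w$. Assumption 1 gives $|e^{\pm tA}|\le C$. In the variables $(y,w)$, the drift terms disappear from (3) and $B_i$ becomes $\hat B_i$, also inside $h$.

By Lemma 1(a), $w^\top\hat B_iy$ has a representation with potential at most $2\|w\|_{\mathcal A}\|y\|_{\mathcal A}P\gamma_\beta$. Averaging over $\beta$ and using (4) gives

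$$
\|h(x,p)\|_{\mathcal M}\le C\frac Dr\,\|y\|_{\mathcal A}\|w\|_{\mathcal A}. \tag{5}
$$

Also $\sup P(\sigma*\gamma_\beta)\le|\gamma_\beta|(\mathbb R)\sup P\sigma$. Hence Lemma 1 gives, for any control $f$,

$$
\Big\|\int_0^t\hat B[f]\,y\,ds\Big\|_{\mathcal A}\le C\|f\|_{\mathcal M}\|y\|_{\mathcal A}. \tag{6}
$$

The same bound holds for transposes and for matrix-valued $y$ on either side. A function independent of $t$ has $\mathcal A$-norm equal to its supremum, so the bound also holds for $\int_0^1$ and $\int_t^1$.

Let $Z=(y,w)$, with norm $\|Z\|=\max(\|y\|_{\mathcal A},\|w\|_{\mathcal A})$. Integrate the equation for $y$ from $0$ and the equation for $w$ from $1$. Insert the resulting expression for $y(1)$ into $w(1)=2e^{A^\top}(e^Ay(1)-x_d)$. One step then reads

$$
Z=Z^{(0)}+\mathcal T(Z,Z',Z'),\qquad
Z^{(0)}=\big(x_0,\ 2e^{A^\top}(e^Ax_0-x_d)\big). \tag{7}
$$

By (5) and (6), $\mathcal T$ is trilinear with norm at most $C_0D/r$, where $C_0=C_0(M,n,m)$.

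Fix $\rho=\rho(M,n)\ge\max(\|Z^{(0)}\|,4Me^M)$, and take $C_*\ge20\rho^2C_0$. If $\|Z'\|\le2\rho$, the linear map $\mathcal T(\cdot,Z',Z')$ has norm at most $1/5$. Thus (7) has a unique solution in $\mathcal A$, and $\|Z\|\le5\rho/4$. Any bounded solution of the step has a bounded derivative in the rotating frame. It therefore lies in $\mathcal A$ by Lemma 1(b) and equals this solution.

For two inputs in the ball of radius $2\rho$, trilinearity gives

$$
\|Z_1-Z_2\|\le\tfrac15\|Z_1-Z_2\|+\tfrac25\|Z_1'-Z_2'\|.
$$

The step is therefore a contraction of that ball with constant $1/2$. The fixed-point theorem and Lemma 1(a) complete the proof. $\square$

### 2.3 Global Optimality of the Limit

Theorem 1 gives uniqueness only within a ball of $\mathcal A$. The next result compares $u^*$ with every square-integrable control.

**Theorem 2.** *Under the hypotheses of Theorem 1, with $C_*$ enlarged if necessary, the following hold.*

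(i) *For every $u\in L^2$,*

$$
J(u)\ge J(u^*)+\frac r4\|u-u^*\|_2^2 .
$$

*In particular, $u^*$ is the unique global minimizer of (P).*

(ii) *If also $B_i^\top=-B_i$ and $T(A+A^\top)\preceq MI$ for all $i$ and $\beta$, then $u^*$ is the only extremal.*

*Proof.* See Appendix 6.3.

**Remark 1.** We always have $D\le CT$. Suppose that each frequency $\lambda_{jl}$ coupled by the controls has a bounded density under $\mu$. Splitting the integral in (2) at $|a-\lambda_{jl}|=1$ then gives $D=O(\log T)$ as $T\to\infty$, for fixed $M$.

## 3 The Critical Weight of Bloch Ensembles

Let $\mu$ be any probability measure with compact support $K\subset\mathbb R$. Take $R=rI$ and the Bloch equations

$$
\dot X=\begin{pmatrix}0&-\omega&u_1\\ \omega&0&-u_2\\-u_1&u_2&0\end{pmatrix}X=(u_2,u_1,\omega)^\top\times X,\qquad\omega\in K. \tag{8}
$$

The drift has eigenvalues $0,\pm\mathrm i\omega$, with fixed orthogonal projections. The control matrices map the equatorial plane into the $e_3$-axis and that axis into the plane. Only the frequencies $\pm\omega$ therefore enter (2), and $D\le cD_\mu(T)$. Note also that $D_\mu$ rescales in the same way as $D$.

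**Theorem 3.** *Consider (8) with $X_0\equiv e_1$, and let $0<r<D_\mu(T)$.*

(i) *There is a real-analytic target with $|X_d|\equiv1$ for which $J$ has at least two global minimizers. For this target, the initial iterate is a fixed point of every scheme (3), but its control $u=0$ is not a local minimizer.*

(ii) *There is a continuous target with $|X_d|\le1$ for which $J$ has a local minimizer in $L^2$ that is not global.*

*Proof.* Take $T=1$, and write $X_u(\omega)$ for the terminal state. If $u_k\to u$ weakly in $L^2$, the trajectories are equicontinuous on $[0,1]\times K$, and every uniform limit solves (8) with control $u$. Thus $X_{u_k}\to X_u$ uniformly. It follows that $J$, which is coercive, attains its minimum on every nonempty weakly closed set.

Call a target *equatorial* if its third component vanishes. The reflection $\operatorname{diag}(1,1,-1)$ maps $X_u$ to $X_{-u}$, so $J(-u)=J(u)$ for such a target. Moreover, the state and costate of $u=0$ are equatorial, which gives $h=0$. They are therefore a fixed point of (3).

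*(i)* Identify the equatorial plane with $\mathbb C$, and let $a$ attain the maximum in (1). Let $v$ and $\tilde v$ be the controls for which $u_2+\mathrm iu_1$ equals $e^{\mathrm iat}$ and $\mathrm ie^{\mathrm iat}$, respectively. Put

$$
\delta=a-\omega,\qquad S(t)=\int_0^te^{\mathrm i\delta s}\,ds.
$$

Under the control $\varepsilon v$, the rotating-frame state satisfies $\dot Y=\varepsilon\dot S\times Y$ with $Y(0)=e_1$. Two Picard iterations give, uniformly in $\omega$,

$$
Y(1)=e_1-\varepsilon\operatorname{Im}S(1)\,e_3+\varepsilon^2\,\mathrm i\!\int_0^1\operatorname{Im}S\,dS+O(\varepsilon^3).
$$

The term of order $\varepsilon^2$ is equatorial. For $\tilde v$, replace $S$ by $\mathrm iS$. The two second-order coefficients add up to $-G(\delta)$, where

$$
G(\delta)=\int_0^1\overline S\,dS=\frac{1+\mathrm i\delta-e^{\mathrm i\delta}}{\delta^2}.
$$

For $|\delta|\le2$ we have $\operatorname{Re}G\ge\frac12(1-\delta^2/12)\ge\frac12\kappa(\delta)$. For $|\delta|\ge2$ we have $|\operatorname{Im}G|\ge(|\delta|-1)/\delta^2\ge\frac12\kappa(\delta)$. Hence $|G|\ge\kappa/2$, and

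$$
X_d(\omega)=-e^{\mathrm i\omega}\,\frac{G(a-\omega)}{|G(a-\omega)|} \tag{9}
$$

is a real-analytic equatorial target of unit length. Since $|X_u-X_d|^2=2-2X_u\cdot X_d$,

$$
\begin{aligned}
J(\varepsilon v)+J(\varepsilon\tilde v)-2J(0)
&=\varepsilon^2\Big(r-2\int|G(a-\omega)|\,d\mu\Big)+O(\varepsilon^3)\\
&\le\varepsilon^2\big(r-D_\mu(1)\big)+O(\varepsilon^3).
\end{aligned}
$$

This is negative for small $\varepsilon>0$, so $0$ is not a local minimizer. Global minimizers exist, and they occur in distinct pairs $\pm u$.

*(ii)* Since $|X_u|=1$, the optimal cost differs by a term independent of the control from

$$
\Psi(X_d)=\min_u\Big(\frac r2\|u\|_2^2-2\int X_u\cdot X_d\,d\mu\Big).
$$

This function is concave and Lipschitz on the separable Banach space of continuous equatorial targets. The targets with $\max|X_d|<1$ for which $0$ is not a global minimizer form an open set. The set is nonempty, because it contains a slightly shortened copy of (9).

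By Mazur's theorem [13, Theorem 1.20], a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense set. Fix a point of differentiability $X_d$ in the open set above. For each minimizer $u$, the derivative of $\Psi$ at $X_d$ must equal $\varphi\mapsto-2\int X_u\cdot\varphi\,d\mu$. All minimizers therefore have the same equatorial part of $X_u$ on $K$, and hence the same $|X_u\cdot e_3|$.

Fix a minimizer $u^\circ$, which is nonzero, and put $\zeta=X_{u^\circ}\cdot e_3$. We claim that $\zeta\not\equiv0$ on $K$. Otherwise the terminal state and costate would be equatorial, and their uncontrolled backward flow would solve the extremal equations. Those equations are locally Lipschitz in the supremum norm over $K$. Uniqueness for the backward initial value problem would then give $u^\circ=0$.

Replacing $u^\circ$ by $-u^\circ$ if necessary, choose $\omega_0\in K$ with $\zeta(\omega_0)>0$. The set

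$$
\mathcal O=\{u:\ X_u(\omega_0)\cdot e_3\le0\}
$$

is weakly closed and contains $-u^\circ$. For small $\eta>0$, the target $X_d+\eta\zeta e_3$ lies in the unit ball. Up to a constant, its cost is

$$
J_\eta(u)=J(u)-2\eta\,\ell(u),\qquad \ell(u)=\int\zeta\,X_u\cdot e_3\,d\mu.
$$

Let $u_\eta$ minimize $J_\eta$ on $\mathcal O$. Comparison with $-u^\circ$ gives $J(u_\eta)\le J(u^\circ)+4\eta$. Along a sequence $\eta\to0$, therefore, $u_\eta$ converges weakly to a global minimizer $\bar u\in\mathcal O$ of $J$.

Necessarily $X_{\bar u}(\omega_0)\cdot e_3=-\zeta(\omega_0)<0$. For small $\eta$ in the sequence, $u_\eta$ is thus interior to $\mathcal O$ and is a local minimizer of $J_\eta$. The functions $X_{\bar u}\cdot e_3$ and $\zeta$ have equal modulus on $K$ and opposite signs near $\omega_0\in\operatorname{supp}\mu$. Hence $\ell(\bar u)<\ell(u^\circ)$, and for small $\eta$ in the sequence,

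$$
J_\eta(u_\eta)-J_\eta(u^\circ)\ge2\eta\big(\ell(u^\circ)-\ell(u_\eta)\big)>0.\qquad\square
$$

Combining Theorems 2 and 3 determines the critical weight up to a constant.

**Corollary 1.** *Fix any one of the following properties of the Bloch problem: the extremal is unique; the optimal control is unique; every local minimizer is global. Let $r_c(\mu,T)$ be the supremum of the weights at which it fails for some continuous $X_0,X_d$ with values in the unit ball. There is an absolute constant $c$ such that*

$$
D_\mu(T)\le r_c(\mu,T)\le c\,D_\mu(T)
$$

*for every compactly supported probability measure $\mu$ and every $T>0$.*

**Remark 2.** The lower bound uses a transverse initial state and a frequency-dependent target. For the particular transfer from $e_3$ to $e_1$ computed in [16], we prove only the upper bound. The constant $c$ has not been optimized.

## 4 Examples

**Example 1 (A uniform band).** If $\mu$ is uniform on $[-1,1]$, the maximum in (1) is at $a=0$, and

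$$
D_\mu(T)=\log(1+T).
$$

For all data in the unit ball, a weight $r$ guarantees convergence to the only extremal whenever $T\le e^{r/c}-1$. As soon as $T>e^r-1$, some data produce a non-global local minimum. For a single spin, in contrast, $D_\mu(T)=T$.

**Example 2 (Sampling the band).** Computations replace the band by a uniform measure on $q\ge2$ equispaced points, including the endpoints $\pm1$. The kernel in (1) decreases with $|a-\omega|$. Comparing the sum on each side of $a$ with an integral, and taking $a=-1$ for the lower bound, gives

$$
\max\Big\{\frac Tq,\ \frac14\log(1+2T)\Big\}\le D_\mu(T)\le\frac{2T}q+\log(1+2T).
$$

For large $T$, order $T/\log T$ samples are thus necessary and sufficient to retain a logarithmic critical weight. If $c\log(1+T)\le r<T/q$, the sampled problem has a non-global local minimum for some data, although the continuum problem has none for any data in the unit ball.

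**Example 3 (Relaxation and rf inhomogeneity).** Multiply the controls in (8) by a factor $s(\beta)\in[0,2]$, and add the inhomogeneous relaxation term

$$
-\operatorname{diag}(\gamma_2,\gamma_2,\gamma_1)X+\gamma_1e_3,\qquad 0\le\gamma_j(\beta)T\le M.
$$

The homogeneous drift has a transverse block with eigenvalues $-\gamma_2\pm\mathrm i\omega$ and a longitudinal block $-\gamma_1\left(\begin{smallmatrix}1&-1\\0&0\end{smallmatrix}\right)$. Its projections can be chosen independently of $\beta$. The control matrices are skew and only couple one block to the other, and $A+A^\top\preceq\gamma_1I$. Suppose that $\omega(\beta)$ is uniformly distributed on $[-1,1]$ and that the data lie in the unit ball. Then Theorem 1 and both parts of Theorem 2 hold for $r\ge C\log(1+T)$.

**Example 4 (Uniqueness without convexity).** For unit initial and target states, $J(0)\le4$, so all minimizers lie in the energy ball $r\|u\|_2^2\le8$. Convexity on this ball requires a much larger weight than uniqueness does.

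Take the uniform band, $X_0=e_3$, and the constant controls $u=(0,\alpha)$. The terminal state $X^\alpha$ is obtained by a rotation through the angle $T\varrho$ about $(\alpha,0,\omega)/\varrho$, where $\varrho=(\alpha^2+\omega^2)^{1/2}$. Differentiating Rodrigues' formula gives

$$
|\partial_\alpha X^\alpha|\ge\frac{T\alpha^2}{\varrho^2}-\frac5\varrho\ge\frac T4
\qquad\text{if }|\omega|\le\alpha\text{ and }\alpha T\ge20.
$$

Let $1\le r<(T/50)^{1/3}$, $\alpha_0=20r/T$ and $X_d=-X^{\alpha_0}$. The terminal error is $4-|X^\alpha-X^{\alpha_0}|^2$, so

$$
\frac{d^2J}{d\alpha^2}\Big|_{\alpha_0}=rT-2\int|\partial_\alpha X^{\alpha}|^2_{\alpha=\alpha_0}\,d\mu\le rT-\frac{\alpha_0T^2}8<0.
$$

This control is inside the energy ball, since $r\alpha_0^2T=400r^3/T<8$. For large $T$ and $c\log(1+T)\le r<(T/50)^{1/3}$, the cost is therefore nonconvex on that ball but has exactly one extremal.

## 5 Conclusion

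Under Assumption 1, a weight of the order of the frequency potential $D$ ensures that the iterations (3) converge to the unique global optimum. For Bloch ensembles with a compactly supported Larmor distribution, this potential is also, within an absolute factor, the worst-case threshold for uniqueness and for the absence of non-global local minima. On a uniform band, the large-weight hypothesis of [16] can thus be taken as $r\ge c\log(1+T)$, and the logarithm cannot be removed for general data. We have not determined the best constant, nor the threshold when the initial state is restricted to equilibrium.

## 6 Appendix

### 6.1 Proof of Lemma 1

*(a)* For fixed $\xi$, we have $\kappa(a-\xi)/\kappa(a)\to1$ as $a\to\infty$. Fatou's lemma gives $|\tau|(\mathbb R)\le b$. For either order of convolution,

$$
P(\sigma*\tau)(a)\le\int P\tau(a-\xi)\,d|\sigma|(\xi)\le bP\sigma(a).
$$

Products of functions are represented by convolutions, which proves the multiplication bounds. If $\sum_k\|f_k\|_{\mathcal A}<\infty$, nearly optimal representations can be summed in total variation, and potentials are subadditive. Hence the series converges in $\mathcal A$, and $\mathcal A$ is complete.

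*(b)* We construct measures $\iota_\xi$, Borel in $\xi$, that represent $\int_0^te^{\mathrm i\xi s}ds$ and satisfy

$$
P\iota_\xi(a)\le c\,\kappa(a)\big[\kappa(\xi)+\kappa(a-\xi)\big]. \tag{10}
$$

For $|\xi|\ge1$, take $\iota_\xi=(\delta_\xi-\delta_0)/(\mathrm i\xi)$, where $\delta_\xi$ is the unit mass at $\xi$. Its potential is at most $2\kappa(\xi)[\kappa(a-\xi)+\kappa(a)]$. The inequality $1/\kappa(a)\le1/\kappa(\xi)+1/\kappa(a-\xi)$ is equivalent to

$$
\kappa(\xi)\kappa(a-\xi)\le\kappa(a)\big[\kappa(\xi)+\kappa(a-\xi)\big],
$$

and (10) follows.

For $|\xi|<1$, write the integral as $t\int_0^1e^{\mathrm is\xi t}ds$. The function $t$ on $[0,1]$ has a smooth compactly supported extension, so it is represented by a Schwartz density. Since $\kappa(a-\lambda)\le(1+|\lambda|)\kappa(a)$, both factors have representations with potential at most $c\kappa$. Their convolution satisfies (10), because $\kappa(\xi)\ge1/2$.

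If $\sigma_\beta$ represents $f$, then $\int\iota_\xi\,d\sigma_\beta(\xi)$ represents its primitive. By (10), its potential is at most $c\kappa(a)[P\sigma_\beta(0)+P\sigma_\beta(a)]$. This proves the norm bound.

If $f$ is bounded and Borel, let $f_k(\beta)$ be its Fourier coefficients on $[0,1]$. Termwise integration shows that its primitive is represented by $\sum_kf_k(\beta)\iota_{2\pi k}$. By (10), Cauchy–Schwarz and Parseval's identity, the potentials of the terms sum to at most $C\kappa(a)\sup|f|$. The series therefore converges in total variation by (a), and the primitive lies in $\mathcal A$.

*(c)* We have

$$
\hat B_i=\sum_{j,l}e^{\mathrm i\lambda_{jl}t}\,e^{t\operatorname{Re}(z_l-z_j)}\,\Pi_jB_i\Pi_l.
$$

By its power series, the middle factor has $\mathcal A$-norm at most $\exp(2M\|t\|_{\mathcal A})$. Multiplication by $e^{\mathrm i\lambda_{jl}t}$ translates its representing measure. Each term thus has a representation with mass at most $C$ and potential at most $C|\Pi_jB_i\Pi_l|\,\kappa(a-\lambda_{jl})$. Summing and using (2) proves (4). $\square$

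### 6.2 A Remainder Estimate for Transition Matrices

For $f\in L^2(\mathbb R)$, let

$$
\mathcal Cf(\xi)=\sup_{s<t}\Big|\int_s^tf(\tau)e^{-\mathrm i\xi\tau}\,d\tau\Big|.
$$

The Carleson–Hunt theorem on the line states that $\|\mathcal Cf\|_2\le c\|f\|_2$ for scalar $f$; see [4,9] and [7, Chapter 6]. Functions on $[0,1]$ are extended by zero.

**Lemma 2.** *Let $L\in L^2([0,1];\mathbb R^{n\times n})$, let $\dot W=LW$ with $W(0)=I$, and put*

$$
S=\int_0^1L\,dt,\qquad Q=\int_{\mathbb R}(\mathcal CL)^2\kappa\,d\xi .
$$

*There is a constant $C_1=C_1(n)$ such that $|S|^2\le2C_1Q$. If $C_1Q\le1/32$, then also*

$$
|W(1)-I-S|\le4C_1Q.
$$

*Proof.* Fix an interval $U\subset[0,1]$, and let $L_U=L\mathbf 1_U$. For any interval $\Delta$, let $W_\Delta$ be the transition matrix of $L_U$ across $\Delta$, and put

$$
S_\Delta=\int_\Delta L_U\,dt,\qquad E_\Delta=W_\Delta-I-S_\Delta .
$$

*Step 1: a dyadic grid.* For $\tau\in[0,1]$, bisect $\Delta_0=[\tau-1,\tau+1]$ repeatedly. Fix a length $\ell=2^{-j}$, $j\ge0$. The average over $\tau$ of $\sum_{|\Delta|=\ell}|S_\Delta|^2$ equals

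$$
\frac1\ell\int_{\mathbb R}\Big|\int_s^{s+\ell}L_U\,dt\Big|^2ds
\le C\int_{\mathbb R}|\widehat{L_U}(\xi)|^2\min\Big\{\ell,\frac4{\ell\xi^2}\Big\}\,d\xi,
$$

where the inequality follows from Plancherel's theorem. The minima sum over $j$ to at most $c\kappa(\xi)$, and $|\widehat{L_U}|\le\mathcal CL$. We may therefore fix $\tau$ so that

$$
\sum_{\Delta\ne\Delta_0}|S_\Delta|^2\le C_1Q, \tag{11}
$$

where the sum runs over the bisection tree. The two halves of $\Delta_0$ give $|S_U|^2\le2C_1Q$. Taking $U=[0,1]$ proves the first assertion.

*Step 2: a conditional bound.* Suppose that $C_1Q\le1/32$ and that the transition matrices across all subintervals of $U$ have norm at most $2$. Label the later and earlier halves of $\Delta$ by $+$ and $-$. The identity $W_\Delta=W_+W_-$ gives

$$
E_\Delta=S_+S_--E_+E_-+E_+W_-+W_+E_-. \tag{12}
$$

Stop the tree at a finite depth. Define $b_\Delta=|E_\Delta|$ at the leaves, and

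$$
b_\Delta=b_++b_-+|S_+||S_-|
$$

at the other nodes. At a leaf, the Picard series and Cauchy–Schwarz give $|E_\Delta|\le e^{\|L\|_2}|\Delta|\int_\Delta|L|^2$. The sum over the leaves thus tends to zero as the depth grows. By (11),

$$
b_{\Delta_0}\le\tfrac12C_1Q+o(1),
$$

so $b_{\Delta_0}\le1/32$ at all large depths.

We prove $|E_\Delta|\le8b_\Delta$ by induction from the leaves. Substitute (12) repeatedly into its own last two terms. This writes $E_\Delta$ as a sum with one term $S_+S_--E_+E_-$ for each inner node of the subtree and one term $E$ for each leaf. Each term is multiplied on the left and on the right by a single transition matrix. Hence

$$
|E_\Delta|\le4b_\Delta+4\sum|E_+||E_-|\le4b_\Delta+256\sum b_+b_-,
$$

where the sums run over the inner nodes of the subtree. At each such node $2b_+b_-\le b^2-b_+^2-b_-^2$, and these inequalities telescope. Thus

$$
|E_\Delta|\le4b_\Delta+128b_\Delta^2\le8b_\Delta .
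$$

Letting the depth tend to infinity yields $|E_U|\le4C_1Q$, and so $|W_U|\le1+\frac14+\frac18$.

*Step 3: removing the condition.* Let $\nu(\ell)$ be the largest norm of a transition matrix of $L$ across a subinterval of $[0,1]$ of length at most $\ell$. This function is continuous, and $\nu(0)=1$. By Step 2, $\nu(\ell)\le2$ implies $\nu(\ell)\le11/8$. Hence $\nu(1)\le11/8$, and Step 2 applies to $U=[0,1]$. $\square$

### 6.3 Proof of Theorem 2

*(i)* Let $\dot V=\hat B[u^*]V$ with $V(0)=I$. By (5), $\|u^*\|_{\mathcal M}\le CD/r$. For large $C_*$, (6) shows that the Picard series for $V$ and $V^{-1}$ converge in $\mathcal A$, with norms at most $2$. By Lemma 1, each matrix

$$
H_i=V^{-1}\hat B_iV
$$

has a representation $\eta_{i,\beta}$ satisfying (4).

Write $u=u^*+v$. For each $\beta$, apply Lemma 2 to $L=\sum_iv_iH_i(\cdot,\beta)$, and call the resulting quantities $W_\beta,S_\beta,Q_\beta$. The representations give

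$$
\mathcal CL(\xi)\le\sum_i\int\mathcal Cv_i(\xi-\lambda)\,d|\eta_{i,\beta}|(\lambda).
$$

Cauchy–Schwarz and the mass bound in (4) now yield

$$
Q_\beta\le C\sum_i\int_{\mathbb R}\mathcal Cv_i(a)^2\,P\eta_{i,\beta}(-a)\,da .
$$

The second bound in (4) and the Carleson–Hunt theorem imply

$$
\int_KQ_\beta\,d\mu\le CD\|v\|_2^2. \tag{13}
$$

Put $\Gamma=e^AV(1)$ and $d=x^*(1)-x_d$. Both are bounded by $C$. The terminal state under $u$ is

$$
x(1)=x^*(1)+\Gamma\big(W_\beta(1)-I\big)x_0 .
$$

Consider the remainder in the terminal cost,

$$
\mathcal R_\beta=|x(1)-x_d|^2-|d|^2-2d^\top\Gamma S_\beta x_0.
$$

If $C_1Q_\beta\le1/32$, expanding the square and using Lemma 2 gives

$$
\mathcal R_\beta\ge2d^\top\Gamma\big(W_\beta(1)-I-S_\beta\big)x_0\ge-CQ_\beta .
$$

If $C_1Q_\beta>1/32$, we discard the nonnegative first term and obtain

$$
\mathcal R_\beta\ge-C\big(1+\sqrt{Q_\beta}\big)\ge-CQ_\beta .
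$$

It remains to identify the linear term. We have $x^*(t)=e^{tA}V(t)x_0$ and $p^*(t)^\top=2d^\top\Gamma V(t)^{-1}e^{-tA}$. Hence $2d^\top\Gamma H_ix_0=p^{*\top}B_ix^*$, and since $u^*$ is an extremal,

$$
\int_K2d^\top\Gamma S_\beta x_0\,d\mu=-\int_0^1v^\top Ru^*\,dt .
$$

This cancels the linear term of the energy. By (13),

$$
J(u^*+v)-J(u^*)=\frac12\int_0^1v^\top Rv\,dt+\int_K\mathcal R_\beta\,d\mu\ge\Big(\frac r2-CD\Big)\|v\|_2^2 .
$$

Enlarging $C_*$ proves (i).

*(ii)* Let $Z=(y,w)$ be the rotating-frame trajectory of any extremal. The additional hypotheses give

$$
\frac d{dt}|x|^2\le M|x|^2,\qquad-\frac d{dt}|p|^2\le M|p|^2 .
$$

Hence $|y(0)|\le\rho$ and $|w(0)|\le4Me^M\le\rho$.

With these initial values, the extremal equations take the form $Z=Z(0)+\mathcal T_0(Z,Z,Z)$. By (5) and (6), the trilinear map $\mathcal T_0$ has norm at most $CD/r$. For large $C_*$, the contraction argument of Theorem 1 gives a solution in the ball of radius $2\rho$ in $\mathcal A$.

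The initial value problem has at most one bounded solution, because its right-hand side is locally Lipschitz in the supremum norm over $K$. The given $Z$ therefore lies in that ball. It is a fixed point of (7), so it equals the limit in Theorem 1. $\square$

## References

[1] P. W. Anderson. Random-phase approximation in the theory of superconductivity. *Phys. Rev.* 112 (1958), 1900–1916.

[2] L. Baudouin and J. Salomon. Constructive solution of a bilinear optimal control problem for a Schrödinger equation. *Systems Control Lett.* 57 (2008), 453–464.

[3] F. Bloch and A. Siegert. Magnetic resonance for nonrotating fields. *Phys. Rev.* 57 (1940), 522–527.

[4] L. Carleson. On convergence and growth of partial sums of Fourier series. *Acta Math.* 116 (1966), 135–157.

[5] L. N. Cooper. Bound electron pairs in a degenerate Fermi gas. *Phys. Rev.* 104 (1956), 1189–1190.

[6] P. de Fouquieres and S. G. Schirmer. Quantum control landscapes: a closer look. arXiv:1004.3492.

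[7] L. Grafakos. *Modern Fourier Analysis*, 3rd ed. Springer, 2014.

[8] E. P. Hofer and B. Tibken. An iterative method for the finite-time bilinear-quadratic control problem. *J. Optim. Theory Appl.* 57 (1988), 411–427.

[9] R. A. Hunt. On the convergence of Fourier series. In *Orthogonal Expansions and their Continuous Analogues*, Southern Illinois Univ. Press, 1968, 235–255.

[10] T. Kato. Wave operators and similarity for some non-selfadjoint operators. *Math. Ann.* 162 (1966), 258–279.

[11] T. J. Lyons and D. Yang. The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example: an improvement of Menshov–Rademacher theorem. arXiv:1109.1072.

[12] C. Muscalu, T. Tao and C. Thiele. A counterexample to a multilinear endpoint question of Christ and Kiselev. *Math. Res. Lett.* 10 (2003), 237–246.

[13] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Lecture Notes in Math. 1364, Springer, 1993.

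[14] J. Salomon. Limit points of the monotonic schemes. arXiv:quant-ph/0503072.

[15] A. Scagliotti. Optimal control of ensembles of dynamical systems. *ESAIM Control Optim. Calc. Var.* 29 (2023), 22.

[16] S. Wang and J.-S. Li. Free-endpoint optimal control of inhomogeneous bilinear ensemble systems. arXiv:1612.00090.

[17] S. Wang and J.-S. Li. Fixed-endpoint optimal control of bilinear ensemble systems. arXiv:1601.03329.
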